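# Optimal Polynomial-Time Ratios for Online DR-Submodular Maximization on the Cube with Nonlinear Stochastic Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online monotone DR-submodular maximization under a long-term budget $B_T$. The charge in round $t$ is $h(\langle p_t,x_t\rangle)$, where the i.i.d. load $p_t$ is revealed after the action $x_t$ is chosen. Raut, Sadeghi and Fazel (2020) treat linear $h$ at ratio $1-1/e$ and ask about convex constraints. We determine the best polynomial-time ratio $\alpha_h$ for every fixed nondecreasing Lipschitz tariff $h$ on a fixed number of resources, convex or not, with actions in $[0,1]^n$ or $\{0,1\}^n$. For every ratio below $\alpha_h$, an efficient full-information algorithm has regret $O(n\max\{1,T/B_T\}\sqrt T)$ and never overspends. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has regret and violation $\mathrm{poly}(n)T^{1-\Omega(1)}$ at a ratio above $\alpha_h$. Under the same assumption, $1-1/e$ is attainable with divisible actions exactly when $h$ is convex, and with indivisible actions exactly when $h$ is linear. We evaluate $\alpha_h$ for volume discounts, peak-load pricing and overtime pay.

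## 1 Introduction

In online submodular maximization, a learner picks an action $x_t$ in each of $T$ rounds and then sees a utility $f_t$ with diminishing returns. Exact maximization is intractable even offline (Feige 1998). The learner is therefore compared with a fraction $\alpha$ of the best fixed action:
$$\alpha\max_x\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$
For monotone utilities, the standard choice is $\alpha=1-1/e$ (Chen, Hassani and Karbasi 2018).

Raut, Sadeghi and Fazel (2020) add a cumulative budget with i.i.d. linear costs and keep this ratio. They note that rounding carries their guarantees over to indivisible jobs, and they leave convex constraints as an open direction.

Their crowdsourcing application shows why nonlinear costs matter. A requester hands each arriving worker a bundle of jobs and learns their durations afterwards. With a flat hourly wage, the bill is linear in the total duration. Overtime pay makes it convex, a volume discount makes it concave, and a call-out fee for long assignments can make it neither.

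We find the optimal ratio for all such tariffs at once. The results below assume A1–A3 of Section 3.

- **Algorithm (Sections 4.1 and 4.2).** We define a threshold $\alpha_h$ by a linear program over the law of one random scale factor. The Online Lagrangian Random Scaling (OLRS) algorithm attains every smaller ratio and never exceeds the budget.
- **Lower bound (Section 4.3).** No larger ratio is attainable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. This holds even when the utility is fixed and the load distribution is known.
- **The reach of $1-1/e$ (Section 4.4).** The threshold equals $1-1/e$ exactly for convex tariffs if actions are divisible, and exactly for linear tariffs if they are indivisible.

Section 5 computes the threshold in examples. With indivisible jobs of at most one shift each, and time-and-a-half pay beyond one shift, it is about $0.576$. That section also shows that a random scale factor can beat every deterministic one by an arbitrarily large factor. The lemmas are proved in the Appendix.

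### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $[r]_+=\max\{r,0\}$ and $u(\theta)=1-e^{-\theta}$. The order $\preceq$ and the maximum $\vee$ act coordinatewise. For $p=(p_1,\dots,p_n)$ with $p_i\in\mathbb R^d$, put $\langle p,x\rangle=\sum_ix_ip_i\in\mathbb R^d$. Euclidean projection onto $K$ is $\mathcal P_K$, and $\mathrm{Poi}(r)$ is a Poisson variable with mean $r$.

## 2 Preliminaries

### 2.1 DR-submodular functions

A continuously differentiable $f$ on $[0,1]^n$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. Such a function is concave along nonnegative directions (Bian et al. 2017). On $\{0,1\}^n$ the term means ordinary submodularity, and we identify sets with indicator vectors. The multilinear extension of a submodular set function is DR-submodular.

Define the marginal vector $Df(x)$ by
$$D_if(x)=\begin{cases}\partial_if(x)\,\mathbf 1\{x_i<1\}&\text{on }[0,1]^n,\\ f(x\vee e_i)-f(x)&\text{on }\{0,1\}^n.\end{cases}$$
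If $f$ is also monotone, then on either domain
$$f(y)\le f(x\vee y)\le f(x)+\langle Df(x),y\rangle.\tag{1}$$

## 3 Problem statement

In round $t$ the learner plays $x_t\in\mathcal X$. It then receives oracle access to $f_t$ and $Df_t$, and observes $p_t$. It earns $f_t(x_t)$ and pays $c_t(x_t)$, where
$$c_t(x)=h(\langle p_t,x\rangle),\qquad c(x)=\mathbb E\,c_t(x).$$

**A1.** The domain is $\mathcal X=[0,1]^n$ (*divisible*) or $\mathcal X=\{0,1\}^n$ (*indivisible*).

**A2.** The utilities $f_t:\mathcal X\to[0,1]$ are chosen in advance. They are monotone and DR-submodular, with $f_t(0)=0$ and $Df_t(x)\in[0,1]^n$.

**A3.** The loads $p_t\in([0,1]^d)^n$ are i.i.d. from an unknown distribution $\mathcal D$. The number $d$ and the tariff $h:\mathbb R_+^d\to\mathbb R_+$ are fixed and known. The tariff is nondecreasing, globally Lipschitz, computable in polynomial time and not identically zero, and $h(0)=0$.

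By a change of monetary unit, we take $h$ to be $1$-Lipschitz for $\|\cdot\|_\infty$. Then $0\le c_t\le n$, and we assume that $\rho=B_T/T$ lies in $(0,n]$.

### 3.1 Performance metric

**Definition 1.** The $\alpha$-regret and the cumulative violation are
$$R_T^\alpha=\alpha\max_{x\in\mathcal X:\,c(x)\le\rho}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t),\qquad C_T=\sum_{t=1}^Tc(x_t)-B_T.$$

For $d=1$, $h(s)=s$ and $\alpha=1-1/e$, these are the metrics of Raut, Sadeghi and Fazel.

**Definition 2.** A ratio $\alpha\in[0,1]$ is *attainable* if, for each fixed rational $\rho>0$, there are $\omega>0$ and a randomized algorithm running in time $\mathrm{poly}(n,T)$ such that, on every instance,
$$\max\{\mathbb E R_T^\alpha,\ \mathbb E C_T\}\le\mathrm{poly}(n)\,T^{1-\omega}.$$

### 3.2 Related work

Sadeghi, Raut and Fazel (2020) handle convex long-term constraints on a continuous domain. Sarkar, Mukhopadhyay and Sinha (2025) allow approximately convex adversarial costs, at the price of a multiplicative budget overrun. Table 1 lists the results for stochastic constraints that are closest to ours.

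| Paper | Actions | Stochastic cost | Ratio |
|---|---|---|---|
| Raut, Sadeghi and Fazel (2020) | divisible; indivisible by rounding | linear | $1-1/e$ |
| Sadeghi, Raut and Fazel (2020) | divisible | convex | $1-1/e$ |
| This paper | $[0,1]^n$ or $\{0,1\}^n$ | any tariff in A3 | threshold $\alpha_h$, optimal unless $\mathrm{NP}=\mathrm{RP}$ |

*Table 1: Online monotone submodular maximization with stochastic budgets.*

Offline, Iyer and Bilmes (2013) give bicriteria algorithms and oracle lower bounds for submodular costs. Klimm et al. (2019) give constant approximations and APX-hardness for linear objectives under a convex quadratic constraint. Ratios defined by Poisson expectations are known for minimizing convex load costs (Makarychev and Sviridenko 2018; Paccagnan and Gairing 2021) and for maximizing concave coverage (Dudycz et al. 2020; Barman, Fawzi and Fermé 2021).

## 4 Online Lagrangian Random Scaling (OLRS) and its optimality

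### 4.1 Algorithm

The learner maintains a vector $z\in[0,1]^n$. Given a scale $\theta\ge0$, it plays the action $Y_z(\theta)$ with coordinates $\min\{N_i,1\}$, where
$$N_i=\theta z_i\ \ \text{(divisible)},\qquad N_i\sim\mathrm{Poi}(\theta z_i)\text{ independently}\ \ \text{(indivisible)}.$$
We first describe which random scales are affordable.

A *template* $A$ is a finitely supported random finite list of vectors in $[0,1]^d$. It represents the loads of the items in a benchmark action. Let $s(A)$ be the sum of the list, and let $\nu_A(a)$ be the expected number of occurrences of $a$ in it. Define
$$Z_A(\theta)=\theta\,\mathbb E s(A)\ \ \text{(divisible)},\qquad Z_A(\theta)=\sum_{a\ne0}N_a\,a\ \ \text{(indivisible)},$$
with independent $N_a\sim\mathrm{Poi}(\theta\nu_A(a))$. Put
$$b_A=\mathbb E\,h(s(A)),\qquad H_A(\theta)=\mathbb E\,h(Z_A(\theta)).$$
The function $H_A$ is nondecreasing and Lipschitz, and $H_A(0)=0$.

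**Definition 3.** A probability measure $\mu$ on $[0,\infty)$ is *admissible* if $\int H_A\,d\mu\le b_A$ for every template $A$. Set
$$\alpha(\mu)=\int(1-e^{-\theta})\,d\mu(\theta),\qquad \alpha_h=\sup_{\mu\text{ admissible}}\alpha(\mu).$$

We write $\alpha_h^{\rm div}$ or $\alpha_h^{\rm ind}$ when the domain matters. Multiplying $h$ by a positive constant changes neither value.

The divisible case has a simpler description. Let $\check h(s)$ be the convex envelope of $h$, that is, the infimum of $\mathbb E h(W)$ over finitely supported $W\in\mathbb R_+^d$ with mean $s$. Every such $W$ is the sum of a template. Hence
$$\alpha_h^{\rm div}=\sup\Big\{\mathbb E[1-e^{-\theta}]\ :\ \mathbb E\,h(\theta s)\le\check h(s)\ \text{ for all }s\in\mathbb R_+^d\Big\}.\tag{2}$$

Fix an admissible $\mu$. The next two lemmas replace the utility and the cost by linear functions. In both, $z\in[0,1]^n$ and $\theta\sim\mu$.

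**Lemma 1.** Let $f$ satisfy A2, and let $\chi$ be an independent exponential variable with mean $1$. Set $q=Df(Y_z(\theta-\chi))$ if $\chi\le\theta$, and $q=0$ otherwise. For all $y\in\mathcal X$,
$$\alpha(\mu)f(y)-\mathbb E f(Y_z(\theta))\le\langle\mathbb E q,y-z\rangle.$$

**Lemma 2.** Given $z$ and a load $p$, one can compute in time $\mathrm{poly}(n,T)$ a vector $w\in[0,1]^n$ such that, for all $y\in\mathcal X$,
$$\mathbb E\,h(\langle p,Y_z(\theta)\rangle)+\langle w,y-z\rangle\le h(\langle p,y\rangle)+1/T.$$

Let $M=\max\{1,1/\rho\}$. As usual, we describe the algorithm with exact arithmetic and sampling.

> **Algorithm 1: OLRS**
>
> **Input:** $T$, $B_T$, $h$ and an admissible $\mu$. Start with $z_1=0$ and $\lambda_1=0$.
>
> For $t=1,\dots,T$:
> 1. If the remaining budget is less than $n$, play $0$ in this and all later rounds.
> 2. Otherwise draw $\theta_t\sim\mu$ and play $x_t=Y_{z_t}(\theta_t)$.
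> 3. Obtain $q_t$ from Lemma 1 applied to $(f_t,z_t)$, and $w_t$ from Lemma 2 applied to $(p_t,z_t)$.
> 4. Set $z_{t+1}=\mathcal P_{[0,1]^n}\big(z_t+\frac{q_t-\lambda_tw_t}{M\sqrt T}\big)$.
> 5. Set $\lambda_{t+1}=\mathcal P_{[0,1/\rho]}\big(\lambda_t+\frac{c_t(x_t)-\rho}{\rho n\sqrt T}\big)$.

### 4.2 Performance analysis

**Theorem 1 (Regret and violation bounds).** Assume A1–A3. Let $\mu$ be admissible, $\alpha=\alpha(\mu)$ and $\delta\in(0,1)$. OLRS always satisfies $\sum_tc_t(x_t)\le B_T$, and
$$\mathbb E R_T^\alpha\le4nM\sqrt T,\qquad\mathbb E C_T\le0.$$
Each of the following holds with probability at least $1-\delta$:
$$R_T^\alpha\le4nM\sqrt T\big(1+\sqrt{2\ln(1/\delta)}\big),\qquad C_T\le n\sqrt{2T\ln(1/\delta)}.$$
Every ratio below $\alpha_h$ is attainable. So is $\alpha_h$ itself whenever an optimal $\mu$ can be sampled efficiently.

**Proof.** One round costs at most $n$, so Step 1 enforces the budget. It follows that $C_T\le\sum_t(c(x_t)-c_t(x_t))$. The right side is a martingale with increments bounded by $n$. Taking expectations and applying Azuma's inequality give the two bounds on $C_T$.

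Let $y$ be the benchmark action, and let $1,\dots,T_0$ be the rounds that reach Step 2. For $t\le T_0$, define
$$\xi_t=\alpha f_t(y)-f_t(x_t)-\langle q_t-\lambda_tw_t,y-z_t\rangle-\lambda_t\big(\rho+1/T-c_t(x_t)\big).$$
Set $\xi_t=0$ for $t>T_0$. The past determines $z_t$, $\lambda_t$ and whether $t\le T_0$. Given the past, $x_t$ and $p_t$ are independent. On $\{t\le T_0\}$, Lemmas 1 and 2 therefore give
$$\mathbb E[\xi_t\mid\text{past}]\le\lambda_t(c(y)-\rho)\le0.$$
Also $|\xi_t|\le1+nM+(n+1)M\le4nM$.

Projected online gradient descent with diameter $R$, gradient bound $G$ and step $R/(G\sqrt T)$ has regret at most $RG\sqrt T$ on every prefix of the horizon (Zinkevich 2003). For Steps 4 and 5, this gives
$$\sum_{t\le T_0}\langle q_t-\lambda_tw_t,y-z_t\rangle\le nM\sqrt T$$
and, for every $\lambda\in[0,1/\rho]$,
$$\sum_{t\le T_0}\lambda_t(\rho-c_t(x_t))\le\lambda\sum_{t\le T_0}(\rho-c_t(x_t))+nM\sqrt T.$$

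If $T_0=T$, choose $\lambda=0$. Otherwise more than $B_T-n$ has been spent, and we choose $\lambda=1/\rho$. In both cases the first term on the right is at most $nM-(T-T_0)$. The rounds after $T_0$ add at most $T-T_0$ to the regret. Thus
$$R_T^\alpha\le\sum_t\xi_t+2nM\sqrt T+nM+M\le\sum_t\xi_t+4nM\sqrt T.$$
Taking expectations and applying Azuma's inequality give the regret bounds.

Finally, each $H_A$ is nondecreasing, so decreasing $\theta$ preserves admissibility. Truncate $\theta$, round it down to a rational grid, and move a little mass to $0$. This gives an admissible law with finite support and rational probabilities, with arbitrarily small loss in $\alpha(\mu)$. The law depends only on $h$ and the target ratio, so it can be built into the algorithm. ∎

### 4.3 Matching lower bound

**Theorem 2 (Optimality).** Fix a tariff satisfying A3 and either domain in A1. If some $\alpha>\alpha_h$ is attainable, then $\mathrm{NP}=\mathrm{RP}$. This holds even under all of the following restrictions:

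- every $f_t$ is the same known coverage function, or its multilinear extension;
- $\mathcal D$ is known and has polynomial support;
- each load has a number of nonzero entries bounded in terms of $h$ and $\alpha$.

The proof turns a dual solution of the program in Definition 3 into a load distribution. Throughout, put
$$\varepsilon=(\alpha-\alpha_h)/10,\qquad\Theta=\lceil\ln(1/\varepsilon)\rceil.$$

**Lemma 3.** There are templates $A_1,\dots,A_J$ with rational entries and probabilities, and positive rationals $\gamma_1,\dots,\gamma_J$, such that
$$u(\theta)-\sum_j\gamma_j\big(H_{A_j}(\theta)-b_{A_j}\big)\le\alpha_h+\varepsilon\qquad\text{for all }\theta\in[0,\Theta].\tag{3}$$

We reduce from the following known problem.

**Smooth Label Cover** (Feldman et al. 2012; see Ghoshal and Saket 2019, Theorem 2.6). For every even $m$ and every $\zeta>0$, there are constants $L_1,L_2$ for which the following problem is NP-hard. The input is a regular $m$-uniform hypergraph $(V,E)$ with maps $\pi_{e,v}:[L_1]\to[L_2]$ for $v\in e$. It is *smooth*: for every vertex $v$ and all labels $\sigma\ne\sigma'$,
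$$\Pr_{e\ni v}[\pi_{e,v}(\sigma)=\pi_{e,v}(\sigma')]\le\zeta.$$
The task is to distinguish two cases.

- **YES:** under some labeling of $V$, the $m$ projected labels agree in every hyperedge.
- **NO:** under every labeling, at most a $\zeta$ fraction of hyperedges contain two vertices whose projected labels agree.

**Parameters.** Let $\Gamma=\sum_j\gamma_j$ and $\bar b=\sum_j\gamma_jb_{A_j}/\Gamma$. Choose a rational $\rho\in(\bar b,\bar b+\varepsilon/\Gamma]$. Setting $\theta=0$ in (3) shows that $\Gamma\rho\le\alpha_h+2\varepsilon\le2$.

Let $k_0\ge1$ bound the lengths of all lists in the templates. In the divisible case, split every entry into $r$ equal parts, where $r$ satisfies $\sqrt{d\Theta k_0/r}\le\varepsilon/\Gamma$. In that case splitting changes neither $H_{A_j}$ nor $b_{A_j}$. In the indivisible case, set $r=1$.

Put $k=rk_0$, and choose an even integer
$$m\ge\max\{k,\ \rho,\ \Theta/\varepsilon,\ \Gamma\Theta k^2/\varepsilon\}.$$
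Finally, let $Q=m\Theta$ and $\zeta=\varepsilon/((m+1)Q^2)$. All these numbers are constants.

**Items and utility.** The items are the pairs $(v,\sigma)\in V\times[L_1]$. For a set $S$ of items, let $\eta_{e,\tau}(S)$ count the vertices $v\in e$ for which some $(v,\sigma)\in S$ has $\pi_{e,v}(\sigma)=\tau$. With $e$ uniform in $E$, define
$$f(S)=\mathbb E_e\Big[1-\prod_{\tau\in[L_2]}\Big(1-\frac{\eta_{e,\tau}(S)}m\Big)\Big].$$
To see that this is a coverage function, draw $e$ and an independent uniform vertex $v_\tau\in e$ for each $\tau$. Let $(v,\sigma)$ cover the outcome if $v\in e$ and $v=v_{\pi_{e,v}(\sigma)}$. Then $f(S)$ is the probability that $S$ covers the outcome. In the divisible case we use the multilinear extension of $f$. Assumption A2 holds in both cases.

**Loads.** A sample $p\sim\mathcal D$ is drawn as follows.

1. Draw a uniform hyperedge $e$, and an index $j$ with probability $\gamma_j/\Gamma$.
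2. Independently for each $\tau\in[L_2]$, draw a copy of $A_j$ and pad it with zeros to length $m$. Assign its entries to the vertices of $e$ by a uniform bijection. Call the entry at $v$ $a_v^\tau$.
3. Give item $(v,\sigma)$ the load $a_v^{\pi_{e,v}(\sigma)}$ if $v\in e$, and the load $0$ otherwise.

This distribution has polynomial support, and each sample has at most $mL_1$ nonzero entries.

For $x\in\mathcal X$, let $S_x$ contain each item $i$ independently with probability $x_i$. Define
$$\ell_e(S)=|\{\tau:\eta_{e,\tau}(S)\ge1\}|,\qquad\theta_e(x)=\min\{\Theta,\ \mathbb E\,\ell_e(S_x)/m\}.$$
The next two lemmas say that, in a NO instance, any action does essentially no better than random scaling with scale $\theta_e(x)$.

**Lemma 4.** In a NO instance, $f(x)\le\mathbb E_e\,u(\theta_e(x))+2\varepsilon$ for all $x\in\mathcal X$.

**Lemma 5.** In every instance, $\Gamma c(x)\ge\mathbb E_e\sum_j\gamma_jH_{A_j}(\theta_e(x))-\varepsilon$ for all $x\in\mathcal X$.

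**Proof of Theorem 2.** Define
$$\Psi(x)=f(x)-\Gamma(c(x)-\rho).$$
Since $\Gamma\rho\le2$, we have $\Psi\le3$. In a NO instance, Lemmas 4 and 5, the choice of $\rho$, and (3) give
$$\Psi(x)\le\alpha_h+5\varepsilon=\alpha-5\varepsilon\qquad\text{for all }x\in\mathcal X.\tag{4}$$

In a YES instance, let $x^*$ be the indicator of a satisfying labeling. In each hyperedge, all chosen items project to one label $\tau$. Hence $\eta_{e,\tau}=m$ and $f(x^*)=1$. The total load of $x^*$ is the sum of the template copy drawn for $\tau$, so $c(x^*)=\bar b<\rho$.

Run the assumed algorithm with $f_t=f$ and $B_T=\rho T$. Choose $T=\mathrm{poly}(n)$ large enough that $\mathbb E R_T^\alpha+\Gamma\,\mathbb E C_T\le\varepsilon T$. In a YES instance, a uniformly random round $t$ then satisfies $\mathbb E\Psi(x_t)\ge\alpha-\varepsilon$. Markov's inequality for $3-\Psi(x_t)$ gives
$$\Pr[\Psi(x_t)\ge\alpha-2\varepsilon]\ge\varepsilon/3.$$

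Evaluate $\Psi(x_t)$ to within $\varepsilon$, which takes polynomial time. Accept if the estimate is at least $\alpha-3\varepsilon$. A YES instance is accepted with probability at least $\varepsilon/3$. By (4), a NO instance is never accepted. Repeating the test places Smooth Label Cover in RP. ∎

### 4.4 When the ratio $1-1/e$ survives

**Lemma 6.** Let $h$ satisfy A3, and write $\bar\mu$ for the mean of $\mu$.

1. A law that is admissible for indivisible actions is admissible for divisible actions.
2. Every admissible law has $\bar\mu\le1$, and the supremum defining $\alpha_h$ is attained.
3. If $\mu$ is admissible for indivisible actions, then $\bar\mu\sum_ih(a_i)\le h(\sum_ia_i)$ for all $a_1,\dots,a_k\in[0,1]^d$.

**Theorem 3 (Characterization).** Under A1–A3, we have $\alpha_h^{\rm ind}\le\alpha_h^{\rm div}\le1-1/e$. Moreover,
$$\alpha_h^{\rm div}=1-1/e\iff h\text{ is convex},\qquad\alpha_h^{\rm ind}=1-1/e\iff h\text{ is linear}.$$
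If $\mathrm{NP}\ne\mathrm{RP}$, these are exactly the cases in which $1-1/e$ is attainable.

**Proof.** The first inequality is Lemma 6(1). By Lemma 6(2) and Jensen's inequality, every admissible law has $\alpha(\mu)\le u(\bar\mu)\le u(1)$. The function $u$ is strictly concave and an optimal law exists. So $\alpha_h=u(1)$ exactly when the point mass at $1$ is admissible.

For divisible actions, this condition reads $h\le\check h$, which is convexity.

For indivisible actions, the condition holds with equality if $h$ is linear. Conversely, suppose that it holds. Then $h$ is convex by Lemma 6(1). The template consisting of one vector $a$ gives $\mathbb E h(\mathrm{Poi}(1)a)\le h(a)$, which is equality in Jensen's inequality. The convex function $r\mapsto h(ra)$ therefore equals a supporting line at every nonnegative integer, and hence on all of $[0,\infty)$.

It follows that $h$ is positively homogeneous and, being convex, subadditive. Lemma 6(3) and homogeneity make it superadditive as well. So $h$ is linear.

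The last assertion follows from Theorems 1 and 2. ∎

### 4.5 Relation with previous results

- **Linear and convex budgets.** For linear $h$, Theorem 1 with $\theta\equiv1$ gives the ratio of Raut, Sadeghi and Fazel on the cube. Theorem 3 shows that the ratio they obtain for indivisible jobs extends to no nonlinear tariff in A3, whatever efficient algorithm is used, unless $\mathrm{NP}=\mathrm{RP}$. In the same sense, the convexity assumption of Sadeghi, Raut and Fazel is necessary for divisible actions.
- **Tight Poisson ratios.** The closest results in form are those of Paccagnan and Gairing, Dudycz et al., and Barman, Fawzi and Fermé. Each optimizes one objective built from a convex or concave function of a count. Here a submodular utility is traded against a tariff with vector loads and no shape restriction. A single scale no longer suffices, as Proposition 2 shows.
- **Ideas used in the algorithm.** The exponential weighting in Lemma 1 comes from non-oblivious local search and gradient boosting (Filmus and Ward 2014; Zhang et al. 2022). The relaxation in Lemma 2 follows Makarychev and Sviridenko. The bounded multiplier and the stopping rule are standard in online learning with knapsacks (Immorlica et al. 2019; Castiglioni, Celli and Kroer 2022).
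- **Ideas used in the lower bound.** The utility is a version of Feige's coverage construction. Converting an obstruction to rounding into a reduction is in the spirit of Raghavendra (2008). The new ingredients are the threshold program and the load distribution built from its dual. Together they give tight hardness using only monotonicity and Lipschitz continuity of $h$, and they do not need the Unique Games Conjecture.

## 5 Explicit thresholds

**Proposition 1.** The following tariffs have the stated thresholds.

| Tariff | $\alpha_h^{\rm div}$ | $\alpha_h^{\rm ind}$ |
|---|---|---|
| Volume discount: $d=1$, $h$ concave with initial slope $a_0>0$ and limiting slope $a_\infty\ge0$ | $1-e^{-a_\infty/a_0}$ | $1-e^{-a_\infty/a_0}$ |
| Norm pricing: the $\ell_r$ norm on $\mathbb R_+^d$, $1\le r\le\infty$ (peak load is $r=\infty$) | $1-1/e$ | $1-\exp(-d^{1/r-1})$ |
| Overtime: $d=1$, $h(s)=s+\kappa[s-k]_+$, with $\kappa>0$ and integer $k\ge1$ | $1-1/e$ | $1-e^{-\theta^*}$ |

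Here $\theta^*$ is the unique solution of $\theta+\frac\kappa k\,\mathbb E[\mathrm{Poi}(k\theta)-k]_+=1$.

**Proof.** The entries $1-1/e$ follow from Theorem 3. For each other entry, we bound $\bar\mu$ and show that the point mass at this bound is admissible. This suffices because $\alpha(\mu)\le u(\bar\mu)$.

*Volume discount.* We have $a_\infty s\le h(s)\le a_0s$. Mixing $0$ with a very large load shows that $\check h(s)=a_\infty s$. Divide the constraint in (2) by $s$ and let $s\downarrow0$. Fatou's lemma gives $\bar\mu\le a_\infty/a_0$. Conversely, on both domains, $H_A(a_\infty/a_0)\le a_\infty\mathbb E s(A)\le b_A$.

*Norm pricing.* Lemma 6(3) applied to the $d$ unit vectors gives $\bar\mu\le d^{1/r-1}$. Conversely,
$$H_A(\theta)\le\mathbb E\|Z_A(\theta)\|_1=\theta\,\mathbb E\|s(A)\|_1\le\theta d^{1-1/r}b_A.$$

*Overtime.* Let $\phi(s)=\mathbb E h(\mathrm{Poi}(s))$. Its derivative is the expectation of $h(N+1)-h(N)$ for $N\sim\mathrm{Poi}(s)$. Hence $\phi$ is convex, with $1\le\phi'\le1+\kappa$. By definition $\phi(k\theta^*)=k$, so $\theta^*\le1$. The template of $k$ unit loads and Jensen's inequality give $\phi(k\bar\mu)\le k$. Thus $\bar\mu\le\theta^*$.

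Conversely, $\phi(\theta^*s)\le h(s)$ for all $s$. This follows from convexity when $s\le k$, and from the bound on $\phi'$ when $s\ge k$. Now replace each copy of a load $a$ in $Z_A(\theta^*)$ by an independent Bernoulli variable with mean $a$. The new sum is $\mathrm{Poi}(\theta^*\mathbb E s(A))$, and its conditional mean is $Z_A(\theta^*)$. Two applications of Jensen's inequality give
$$H_A(\theta^*)\le\phi(\theta^*\mathbb E s(A))\le h(\mathbb E s(A))\le b_A.\qquad∎$$

For $k=1$ and $\kappa=1/2$, the equation becomes $3\theta+e^{-\theta}=3$, which gives $\alpha_h^{\rm ind}\approx0.576$.

The capped tariff $h(s)=\min\{s,1\}$ has threshold $0$. Randomness of the loads is essential here, since for a deterministic scalar load the constraint $h(\langle p,x\rangle)\le\rho$ is linear or vacuous.

A deterministic scale is optimal in all of these examples. The next example, a call-out fee, shows that this fails in general.

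**Proposition 2.** Let $b=2^J$ for an integer $J\ge1$, and let $h(s)=\max\{s,\min\{b,b(s-1)\}\}$. For divisible actions, every admissible point mass has ratio at most $2/b$, whereas $\alpha_h^{\rm div}\ge J/(5b)$.

**Proof.** We have $h(s)\ge s$, with equality at $0$ and for $s\ge b$. Hence $\check h(s)=s$. For a point mass at $\theta>0$, the constraint at $s=2/\theta$ gives $\theta\le2/b$.

Now let $\theta=2^{-j}$ with probability $2^j/(3b)$ for $j=0,\dots,J-1$, and let $\theta=0$ otherwise. Since $h(s)\le s+b\,\mathbf 1\{s>1\}$,
$$\mathbb E h(\theta s)\le\frac{Js}{3b}+\frac13\sum_{j\ge0:\,2^j<s}2^j\le\frac s3+\frac{2s}3=s.$$
This law is admissible. Its ratio is at least $(1-1/e)\,\mathbb E\theta\ge J/(5b)$. ∎

## 6 Conclusion and future work

Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determined the approximation threshold for online monotone submodular maximization on $[0,1]^n$ and $\{0,1\}^n$ under every stochastic tariff in A3. Several questions remain. An optimal scale may exceed $1$, so additional per-round constraints could change the threshold. Our running time is polynomial only for fixed $d$. We have also not optimized the dependence of the regret on $n$ and $T/B_T$, or considered bandit feedback.

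## References

- Barman, S.; Fawzi, O.; Fermé, P. 2021. Tight approximation guarantees for concave coverage problems. *STACS*.
- Bian, A.; Mirzasoleiman, B.; Buhmann, J.; Krause, A. 2017. Guaranteed non-convex optimization: submodular maximization over continuous domains. *AISTATS*.
- Castiglioni, M.; Celli, A.; Kroer, C. 2022. Online learning with knapsacks: the best of both worlds. *ICML*.
- Chen, L.; Hassani, H.; Karbasi, A. 2018. Online continuous submodular maximization. *AISTATS*.
- Dudycz, S.; Manurangsi, P.; Marcinkowski, J.; Sornat, K. 2020. Tight approximation for proportional approval voting. *IJCAI*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM*.
- Feldman, V.; Guruswami, V.; Raghavendra, P.; Wu, Y. 2012. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*
- Filmus, Y.; Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
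- Ghoshal, S.; Saket, R. 2019. Hardness of learning DNFs using halfspaces. arXiv:1911.06358.
- Immorlica, N.; Sankararaman, K.; Schapire, R.; Slivkins, A. 2019. Adversarial bandits with knapsacks. *FOCS*.
- Iyer, R.; Bilmes, J. 2013. Submodular optimization with submodular cover and submodular knapsack constraints. arXiv:1311.2106.
- Klimm, M.; Pfetsch, M.; Raber, R.; Skutella, M. 2019. Packing under convex quadratic constraints. arXiv:1912.00468.
- Makarychev, K.; Sviridenko, M. 2018. Solving optimization problems with diseconomies of scale via decoupling. *J. ACM*.
- Paccagnan, D.; Gairing, M. 2021. In congestion games, taxes achieve optimal approximation. arXiv:2105.07480.
- Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.
- Raut, P.; Sadeghi, O.; Fazel, M. 2020. Online DR-submodular maximization with stochastic cumulative constraints. arXiv:2005.14708.
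- Sadeghi, O.; Raut, P.; Fazel, M. 2020. A single recipe for online submodular maximization with adversarial or stochastic constraints. *NeurIPS*.
- Sarkar, D.; Mukhopadhyay, S.; Sinha, A. 2025. Online learning for approximately-convex functions with long-term adversarial constraints. Preprint.
- Zhang, Q.; Deng, Z.; Chen, Z.; Hu, H.; Yang, Y. 2022. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A Proof of Lemma 1

Let $\varphi(r)=\mathbb E f(Y_z(r))$, so that $\varphi(0)=0$. This function is absolutely continuous, and for almost every $r$,
$$\varphi'(r)=\langle\mathbb E\,Df(Y_z(r)),z\rangle.$$
In the divisible case this is the chain rule. In the indivisible case, it follows by differentiating the multilinear extension at the point with coordinates $1-e^{-rz_i}$.

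Taking expectations in (1) gives
$$f(y)\le\varphi(r)+\varphi'(r)+\langle\mathbb E\,Df(Y_z(r)),y-z\rangle.$$
Fix $\theta$, multiply by $e^{r-\theta}$, and integrate over $[0,\theta]$. The weight integrates to $u(\theta)$, and it is the density of $\theta-\chi$ on this interval. The first two terms on the right integrate to $\varphi(\theta)$. Hence
$$u(\theta)f(y)\le\varphi(\theta)+\langle\mathbb E[q\mid\theta],y-z\rangle.$$
Averaging over $\theta$ proves the lemma. ∎

## B Proof of Lemma 2

Write $g(y)=h(\langle p,y\rangle)$. This function is nondecreasing and $1$-Lipschitz in each coordinate. Put
$$\psi(w)=\min_{y\in\mathcal X}\{g(y)+\langle w,z-y\rangle\}.$$
We need $w\in[0,1]^n$ with $\psi(w)\ge\mathbb E g(Y_z(\theta))-1/T$.

**Existence.** Apply the minimax theorem to $[0,1]^n$ and the convex hull of the graph of $g$, which is compact. This gives
$$\max_{w\in[0,1]^n}\psi(w)=\min_W\Big\{\mathbb E g(W)+\sum_i[z_i-\mathbb E W_i]_+\Big\},$$
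where $W$ ranges over finitely supported random elements of $\mathcal X$.

Take a minimizer and adjust each coordinate to have mean $z_i$. If its mean is too large, reset it to $0$ with a suitable independent probability. This does not increase the cost. If its mean is too small, reset it to $1$ in the same way. This increases the expected cost by at most $z_i-\mathbb E W_i$. We obtain $W'$ with $\mathbb E W'=z$ and $\mathbb E g(W')\le\max\psi$.

The template $A=(W_i'p_i)_{i\in[n]}$ has $b_A=\mathbb E g(W')$. On both domains, $Z_A(\theta)$ has the law of $\sum_iN_ip_i$, with $N_i$ as in Section 4.1. This sum dominates $\langle p,Y_z(\theta)\rangle$. Monotonicity and admissibility now give
$$\mathbb E g(Y_z(\theta))\le\int H_A\,d\mu\le b_A\le\max\psi.$$

**Computation.** Let $K=2nT$. Define $\tilde\psi$ like $\psi$, with two changes. Restrict $y\in\mathcal X$ to coordinates in $K^{-1}\mathbb Z$, and round every vector $y_ip_i$ down to $K^{-1}\mathbb Z^d$ before applying $h$ to the sum.

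Rounding the loads lowers the objective by at most $n/K$. Rounding $y$ down raises it by at most $n/K$. Thus $|\tilde\psi-\psi|\le n/K$ on $[0,1]^n$, and a maximizer of $\tilde\psi$ is within $1/T$ of optimal for $\psi$.

The quantity $\tilde\psi(w)-\langle w,z\rangle$ is a shortest-path distance in a layered graph. Layer $i$ records the rounded load of the first $i$ items and has at most $(nK+1)^d$ nodes. The arc choosing $y_i$ has length $-w_iy_i$. The final arc from a load $s$ has length $h(s)$.

Introduce a potential at each node, equal to $0$ at the source, whose increase along each arc is at most the length of that arc. Maximizing $\langle w,z\rangle$ plus the potential at the sink, over $w\in[0,1]^n$ and the potentials, is a linear program of polynomial size. Its solution maximizes $\tilde\psi$. ∎

## C Proof of Lemma 3

Let $\mathcal M$ be the set of probability measures on $[0,\Theta]$, which is weakly compact. Its subset $\mathcal M'=\{\mu:\alpha(\mu)\ge\alpha_h+\varepsilon\}$ is compact and contains no admissible law. So each $\mu\in\mathcal M'$ satisfies $\int H_A\,d\mu>b_A$ for some template $A$.

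Since $h$ is Lipschitz, $b_A$ and $H_A$ vary continuously with the entries and probabilities of $A$, uniformly on $[0,\Theta]$. We may therefore take these data to be rational. Strict violation is an open condition on $\mu$. Hence finitely many templates $A_1,\dots,A_J$ exclude all of $\mathcal M'$. If $\mathcal M'$ is empty, take any one rational template.

It follows that the compact convex set
$$\Big\{\Big(\alpha(\mu)-\alpha_h-\varepsilon,\ \big(b_{A_j}-\textstyle\int H_{A_j}\,d\mu\big)_{j\le J}\Big):\mu\in\mathcal M\Big\}$$
is disjoint from $\mathbb R_+^{J+1}$. Strict separation gives nonnegative weights $\gamma_0,\dots,\gamma_J$ whose inner product with every point of the set is negative. By compactness, this remains true after a small perturbation that makes all weights positive and rational. Divide by $\gamma_0$ and take $\mu$ to be a point mass. ∎

## D Proof of Lemma 4

First let $S$ be a set of items, and write $S_v=\{\sigma:(v,\sigma)\in S\}$. Call $e$ *bad* if $\ell_e(S)<Q$ and $\eta_{e,\tau}(S)\ge2$ for some $\tau$. There are two kinds of bad hyperedges.

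*Some $v\in e$ has $|S_v|\ge Q$.* For every such vertex, fix $Q$ of its labels in advance. Since $\ell_e(S)<Q$, the map $\pi_{e,v}$ identifies two of them. By smoothness, this occurs for at most a $Q^2\zeta$ fraction of incident pairs $(e,v)$. It therefore occurs in at most an $mQ^2\zeta$ fraction of hyperedges.

*Every $v\in e$ has $|S_v|<Q$.* Label each vertex independently and uniformly from $S_v$, and arbitrarily if $S_v$ is empty. In a bad hyperedge of this kind, two projected labels agree with probability at least $Q^{-2}$. The NO condition bounds the fraction of these hyperedges by $Q^2\zeta$.

In total, at most an $(m+1)Q^2\zeta=\varepsilon$ fraction of hyperedges is bad.

Now suppose that $e$ is not bad, and let $\ell=\ell_e(S)$. If $\ell\ge Q$, the contribution of $e$ to $f(S)$ is at most $1\le u(\Theta)+\varepsilon$. Otherwise all $\eta_{e,\tau}(S)\le1$, and the contribution is
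$$1-(1-1/m)^\ell\le u(\ell/m)+\frac{\ell}{2m^2}\le u(\ell/m)+\varepsilon.$$
Therefore
$$f(S)\le\mathbb E_e\,u(\min\{\Theta,\ell_e(S)/m\})+2\varepsilon.$$
For general $x$, use $f(x)=\mathbb E f(S_x)$ and the concavity of $u(\min\{\Theta,\cdot\})$. ∎

## E Proof of Lemma 5

Condition on $e$ and $j$, and write $A=A_j$ and $\theta=\theta_e(x)$. It suffices to show that the conditional expected cost is at least $H_A(\theta)-\varepsilon/\Gamma$.

For $v\in e$, let $y_{v\tau}$ be the sum of $x_{(v,\sigma)}$ over the labels $\sigma$ with $\pi_{e,v}(\sigma)=\tau$. The total load is $\sum_{\tau,v}y_{v\tau}a_v^\tau$. A union bound gives
$$m\theta\le\mathbb E\,\ell_e(S_x)\le\sum_\tau\min\Big\{1,\sum_vy_{v\tau}\Big\}.$$
We can thus choose $0\le y'_{v\tau}\le y_{v\tau}$ with
$$\sum_vy'_{v\tau}\le1\quad\text{for each }\tau,\qquad\sum_{\tau,v}y'_{v\tau}=m\theta.$$
If $x$ is integral, then $m\theta$ is an integer and we take $y'_{v\tau}\in\{0,1\}$.

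Put $Z=\sum_\tau\sum_vy'_{v\tau}a_v^\tau$. By monotonicity, the expected cost is at least $\mathbb E h(Z)$. The terms of $Z$ with different $\tau$ are independent.

**Divisible case.** Each $a_v^\tau$ has mean $\mathbb E s(A)/m$, so $\mathbb E Z=\theta\,\mathbb E s(A)$. Every coordinate of $Z$ is a sum of independent variables in $[0,1/r]$ and has mean at most $\Theta k_0$. Its variance is therefore at most $\Theta k_0/r$. Since $h$ is $1$-Lipschitz,
$$\mathbb E h(Z)\ge h(\mathbb E Z)-\sqrt{d\Theta k_0/r}\ge H_A(\theta)-\varepsilon/\Gamma.$$

**Indivisible case.** Here $Z$ is a sum of $m\theta$ i.i.d. vectors, each equal to a given $a\ne0$ with probability $\nu_A(a)/m$. Let $\beta=\sum_{a\ne0}\nu_A(a)/m\le k/m$. If $\beta=0$, there is nothing to prove. Otherwise each summand consists of a $\mathrm{Bernoulli}(\beta)$ number of draws from the normalization of $\nu_A$ on nonzero vectors.

Replace each Bernoulli count by a $\mathrm{Poi}(\beta)$ count. The resulting sum has the law of $Z_A(\theta)$. Under the quantile coupling, the two counts have expected absolute difference $2(e^{-\beta}-1+\beta)\le\beta^2$. Adding or removing one load changes $h$ by at most $1$. Hence
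$$\mathbb E h(Z)\ge H_A(\theta)-m\theta\beta^2\ge H_A(\theta)-\Theta k^2/m\ge H_A(\theta)-\varepsilon/\Gamma.\qquad∎$$

## F Proof of Lemma 6

**Part 1.** Split every entry of a template $A$ into $r$ equal parts. This leaves $b_A$ unchanged. The Poisson sum for the split template has mean $\theta\,\mathbb E s(A)$, and its variance tends to $0$ as $r\to\infty$. Its expected cost therefore tends to $h(\theta\,\mathbb E s(A))$. Fatou's lemma gives the divisible constraint for $A$.

**Part 2.** By Part 1, an admissible law on either domain satisfies $\mathbb E h(\theta s)\le h(s)$ for all $s$. Let $\Pi_k$ be a product of $k$ independent copies of $\theta$. Iterating gives
$$\mathbb E h(\Pi_ks)\le h(s)\le\|s\|_\infty.$$
Choose $s_0$ with $h(s_0)>0$, and substitute $s=s_0/r$ for $r>0$. By monotonicity,
$$\Pr[\Pi_k\ge r]\le\frac{\|s_0\|_\infty}{r\,h(s_0)}.$$
For each $\gamma\in(0,1)$, this shows that $\mathbb E\Pi_k^\gamma=(\mathbb E\theta^\gamma)^k$ is bounded in $k$. Hence $\mathbb E\theta^\gamma\le1$. Letting $\gamma\uparrow1$ gives $\bar\mu\le1$.

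The admissible laws thus form a tight family, which contains the point mass at $0$. The family is weakly closed because every $H_A$ is continuous and nonnegative. It is therefore compact, and the continuous functional $\alpha(\mu)$ attains its maximum on it.

**Part 3.** Let $A$ equal $(a_1,\dots,a_k)$ with probability $\beta$, and let it be empty otherwise. Retain only the outcomes in which the Poisson sum contains exactly one entry. Admissibility gives
$$\beta\,\mathbb E\big[\theta e^{-k\beta\theta}\big]\sum_ih(a_i)\le\beta\,h\Big(\sum_ia_i\Big).$$
Divide by $\beta$, let $\beta\downarrow0$, and apply monotone convergence. ∎
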